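\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\out}{out}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\epsilon}

\title{\bfseries\sffamily Perturbed Gradient Descent for Nonconvex Bilevel Optimization:\\ Exact Complexity and Acceleration by Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbed gradient descent treats a bilevel problem by correcting the upper-level gradient with a multiple of the gradient of the squared lower-level residual. It inverts no matrix and stores only the current iterate. Its continuous-time model needs time $\cO(1/\eps)$, yet the known bounds for reaching squared KKT residual $\eps$ are $\cO(\eps^{-3/2})$ iterations under a regularity condition and $\cO(\eps^{-3})$ without it. We show that no choice of the correction closes this gap. On a single problem with a strongly convex quadratic lower level, every sequence with nonincreasing step sizes needs $\Omega(\eps^{-3/2})$ iterations. This holds even if the corrections use any fixed number of Hessian-vector products and are chosen with full knowledge of the problem. Without regularity, the exact complexity is $\Theta(\eps^{-2})$, under a bound on the multipliers that the usual rules satisfy. We then overcome both lower bounds with cyclic step sizes. The same update, with no momentum and no dual vector, needs $\cO(\eps^{-1}\log(1/\eps))$ iterations under regularity and $\cO(\eps^{-7/4-\eta})$ without it, for any $\eta>0$. All its iterates are $\eps$-feasible. In the regular case it raises its step size $\cO(1/\eps)$ times, and we prove that this many increases are necessary.
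\end{abstract}

\section{Introduction}
In a bilevel problem, a leader chooses $x$ while anticipating the response $y$ of a follower:
\begin{equation}\tag{BLO}
\min_{x\in\R^n,\,y\in\R^m} f(x,y)\quad\text{s.t.}\quad y\in\argmin_{y'\in\R^m} g(x,y').
\end{equation}
Hyperparameter selection, data cleaning and adversarial training have this form, often with a nonconvex $g$. It is then usual to ask only that the follower be stationary. With $z=(x,y)$, this gives
\begin{equation}\label{eq:P}
\min_z f(z)\quad\text{s.t.}\quad h(z):=\|\nabla_y g(z)\|^2=0 .
\end{equation}
Sharifi et al.\ \cite{sgf} introduced an inversion-free flow for \eqref{eq:P}. For a strongly convex lower level, it reaches accuracy $\eps$ in time $\cO(1/\eps)$ and remains nearly feasible throughout. Abolfazli et al.\ \cite{pgd} derived from it the iteration
\begin{equation}\label{eq:it}
z_{k+1}=z_k+\gamma_k\Delta_k,\qquad \Delta_k=-\nabla f(z_k)-\lambda_k\nabla h(z_k),
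\end{equation}
in which the step size is constant and $\lambda_k$ is the multiplier of a quadratic program (QP) with one constraint. They proved complexities $\cO(\eps^{-3/2})$ under a regularity condition and $\cO(\eps^{-3})$ without it.

The two bounds come from two different rules for $\lambda_k$, so one may hope that a better rule recovers the rate of the flow. We prove that no rule does, and that the rate can be recovered, up to a logarithm, through the step sizes.

\subsection{Existing Approaches}
\textbf{Barrier Methods:} Dynamic barrier gradient descent \cite{dbgd} makes the smallest change to $-\nabla f$ that gives a prescribed first-order decrease of a constraint function. BOME \cite{bome} applies this to the value-function gap, and \cite{pgd} applies it to $h$. Discrete-time bounds for nonconvex simple bilevel problems appear in \cite{cao}, and stochastic versions in \cite{ahmadi,cortild}.

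\medskip\noindent\textbf{Penalty Methods:} These methods fix the multiplier or increase it gradually. V-PBGD \cite{vpbgd} has complexity $\tilde\cO(\eps^{-3/2})$ under a Polyak--\L ojasiewicz (PL) condition. For general smooth constraints and a feasible start, the proximal-point penalty method of \cite{lmx}, which has an accelerated inner solver, needs $\tilde\cO(\eps^{-2})$ gradient evaluations without regularity.

\medskip\noindent\textbf{Methods with Additional State:} Under strong convexity or PL-type assumptions, the rate $\tilde\cO(1/\eps)$ is known for methods that carry an auxiliary vector or run inner loops \cite{loops,galet,chen}.

\subsection{Related Works}
\begin{table}[t]\centering\small
\begin{tabular}{llll}
\toprule
& Step sizes & With regularity & Without regularity\\
\midrule
Abolfazli et al.\ \cite{pgd} & constant & $\cO(\eps^{-3/2})$ & $\cO(\eps^{-3})$\\
Theorem \ref{thm:const} & constant & $\cO(\eps^{-3/2})$, as in \cite{pgd} & $\cO(\eps^{-2})$\\
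Theorems \ref{thm:low1} and \ref{thm:low2} & nonincreasing & $\Omega(\eps^{-3/2})$, any multipliers & $\Omega(\eps^{-2})$, under \eqref{eq:HB}\\
Theorem \ref{thm:fast} & cyclic & $\cO(\eps^{-1}\log(1/\eps))$ & $\cO(\eps^{-7/4-\eta})$\\
\bottomrule
\end{tabular}
\caption{Number of iterations \eqref{eq:it} needed to reach squared KKT residual $\eps$ from a nearly feasible start.}
\label{tab}
\end{table}

The bounds cited above are upper bounds. Oracle lower bounds such as \cite{carmon} cannot explain the exponent $3/2$ for strongly convex lower levels, because methods with additional state achieve the exponent $1$. Lower bounds for individual algorithms are known for steepest descent \cite{cgt} and for iterative differentiation with a short inner loop \cite{loops}. Ours hold on one instance for a whole family of trajectories. Their counting step is analogous to the data-rate theorem of control theory \cite{nair}, and it uses the Mahler measure \cite{mahler}.

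Our upper bounds build on a long history of step-size schedules. Chebyshev steps and their stable orderings go back to \cite{young,lf} and were revisited in \cite{agz}. Long steps separated by short damping steps are used for stiff differential equations \cite{ejl}, for clustered spectra \cite{oymak}, recursively for multiscale convex problems \cite{bsls}, and near degenerate minimizers \cite{ddj}. Acceleration without momentum for smooth convex functions is proved in \cite{silver}. We combine Chebyshev steps with such a recursion. The additional work is a stability estimate at every intermediate step, which makes the schedule usable globally on a nonconvex problem.

\subsection{Contribution}
Table \ref{tab} summarizes the results. Our main theorem shows that the exponent $3/2$ cannot be improved by any perturbation built from a fixed number of Hessian-vector products, unless the step size jumps upward $\Omega(1/\eps)$ times. It applies to the method of \cite{pgd}, to BOME and to V-PBGD. Without regularity, we improve the bound for the method of \cite{pgd} from $\cO(\eps^{-3})$ to $\cO(\eps^{-2})$ and prove a matching lower bound. Finally, we give cyclic step sizes for which \eqref{eq:it} is polynomially faster than both lower bounds and stays $\eps$-feasible.

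\section{Preliminaries}
\subsection{Assumptions and Definitions}
Write $c(z)=\nabla_yg(z)$ and let $J(z)$ be the Jacobian of $c$, so that $\nabla h=2J^\top c$. Throughout, $0<\eps\le1/2$ and $\delta=\sqrt\eps$. One constant $L\ge1$ is used for all smoothness bounds.

\begin{assumption}[Upper-level Objective]\label{a:f}
The gradient $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\le L$, and $f(z_0)-\inf f\le L$.
\end{assumption}
\begin{assumption}[Lower-level Objective]\label{a:g}
The function $g$ is twice continuously differentiable, $J$ is $L$-Lipschitz, and $\|J\|\le L$.
\end{assumption}
The next condition is the regularity condition of \cite{pgd}. It is imposed only where stated.
\begin{assumption}[Regularity]\label{a:reg}
There is $\kappa\ge1$ such that $\|c(z)\|\le\kappa\|\nabla h(z)\|$ for all $z$.
\end{assumption}

\begin{remark}
The Lipschitz continuity of $J$ supplies the smoothness of $h$ on which the analysis in \cite{pgd} relies. Unlike \cite{pgd}, we do not assume that $c$ is bounded. By Ekeland's principle a bounded $h$ has a maximizing sequence along which $\nabla h\to0$, so Assumption \ref{a:reg} would force $c\equiv0$.
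\end{remark}

\begin{definition}
A point $z$ is an \emph{$\eps$-KKT point} if $h(z)\le\eps$ and $\|\nabla f(z)+\lambda\nabla h(z)\|^2\le\eps$ for some $\lambda\in\R$. It is a \emph{weak $\eps$-KKT point} if $h(z)\le\eps$ and $\|\nabla f(z)+J(z)^\top\nu\|^2\le\eps$ for some $\nu\in\R^m$.
\end{definition}
The first notion is that of \cite{pgd}, and it implies the second. Our upper bounds reach the first notion, and our lower bounds exclude even the second. When $g$ is strongly convex in $y$ with minimizer $y^\star(x)$, we write $\ell(x)=f(x,y^\star(x))$.

\subsection{Perturbed Gradient Sequences}
In \cite{pgd}, $\Delta_k$ is the projection of $-\nabla f(z_k)$ onto the half-space $\{\Delta:\nabla h(z_k)^\top\Delta+\alpha\rho_k\le0\}$. This gives
\begin{equation}\label{eq:qp}
\lambda_k=\frac{[\alpha\rho_k-\nabla h(z_k)^\top\nabla f(z_k)]_+}{\|\nabla h(z_k)\|^2},\qquad
\rho_k=\|\nabla h(z_k)\|^2\ \text{ or }\ \rho_k=\|\nabla h(z_k)\|\sqrt{h(z_0)},
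\end{equation}
with $\lambda_k=0$ if $\nabla h(z_k)=0$. Our first lower bound covers a much larger family.

\begin{definition}\label{def:depth}
Start from $\nabla g(z)$ or $\nabla f(z)$ and apply, in any order, projections onto the $x$- or $y$-block and at most $d$ multiplications by $\nabla^2g(z)$. At least one multiplication is required when starting from $\nabla f(z)$. Let $\mathcal K_d(z)$ be the span of all resulting vectors. A \emph{perturbed gradient sequence of depth $d$} is any sequence with
\[
z_{k+1}\in z_k-\gamma_k\nabla f(z_k)+\mathcal K_d(z_k),\qquad 0<\gamma_k\le1 .
\]
For a run of $K$ steps and $R\ge1$, let $U_R$ be the number of indices $k\le K-2$ with $\gamma_{k+1}>R\gamma_k$.
\end{definition}
Nothing is assumed about how the coefficients are computed. Iteration \eqref{eq:it} has depth $1$ for arbitrary real $\lambda_k$. Estimating a vector multiplier by a fixed number of conjugate gradient steps from zero also gives a fixed depth. Nonincreasing step sizes have $U_1=0$, and a line search that at most doubles the previous step has $U_2=0$.

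\section{Proposed Method}
Let $P=f+\beta h$ for a large $\beta$. Near the feasible set, the Hessian of $P$ is the stiff positive semidefinite matrix $2\beta J^\top J$, whose norm is at most $\Lambda:=2\beta L^2$, plus a much smaller indefinite term. We look for short lists of steps that cover a long time $T$, damp the stiff directions, and do not amplify the errors caused by the indefinite term.

\begin{definition}\label{def:cycle}
For positive steps $\gamma_1,\dots,\gamma_N$ put $p_{i,j}(t)=\prod_{i<l\le j}(1-\gamma_lt)$. The steps form a \emph{$(T,\Theta)$-cycle} for a compact set $\Sigma\subset[0,\infty)$, where $\Theta\ge1$, if
\begin{enumerate}
\item[(C1)] $\sum_i\gamma_i\ge T$, and $p_{0,N}(t)^2\le1/(1+Tt)$ on $\Sigma$;
\item[(C2)] $\sum_{i\le j}\gamma_i\max_{t\in\Sigma}|p_{i,j}(t)|\le\Theta T$ for every $j\le N$;
\item[(C3)] $\sum_{i\le N}\gamma_i\max_{t\in\Sigma}|t\,p_{i,N}(t)|\le\Theta$.
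\end{enumerate}
\end{definition}

\noindent\textbf{Choice of cycle with regularity:} Let $Q=4\kappa^2L^2$, $\Theta=6Q$ and $\beta=3\kappa L/\delta$. The \emph{two-level cycle} consists of one step $T$, followed when $T\Lambda>1$ by $\lceil2Q\ln(2T\Lambda)\rceil$ steps $1/\Lambda$.

\medskip\noindent\textbf{Choice of cycle without regularity:} Fix $D\ge2$ so large that $b:=\lceil3\sqrt D\ln D\rceil+1\le D/2$. Let $\sigma_1,\dots,\sigma_{b-1}\in[1,D]$ be the reciprocals of the zeros of the Chebyshev polynomial of degree $b-1$ for $[1/D,1]$. Let $H$ be the least integer with $D^{H-1}\ge1/\delta$. The \emph{ruler cycle} has $b^H-1$ steps. If the base-$b$ expansion of $k$ ends with the nonzero digit $i$ followed by $j$ zeros, its $k$-th step is
\[
\gamma_k=T\sigma_iD^{\,j-H+1}.
\]
Here we take $\Theta=5D^{2b+4}H$ and $\beta=8L/\eps$, and we set $\kappa=1$ in the formulas below.

\begin{algorithm}[t]
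\caption{Perturbed Gradient Descent with Cyclic Step Sizes}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\eps$, and one of the two cycles with its parameters $\beta,\Theta$.
\STATE \textbf{Initialization}: $z=z_0$ with $h(z_0)\le\eps/8$, and $r=1/(1800\kappa L^2\Theta^2\beta)$.
\LOOP
\IF{$\beta\|\nabla h(z)\|>2L$}
\STATE Take one step \eqref{eq:it} with $\gamma=1/(9L^2\beta)$ and $\lambda=2L/\|\nabla h(z)\|$.
\ELSIF{$\|\nabla P(z)\|^2\le\eps$}
\RETURN $z$
\ELSE
\STATE Set $T=r/\|\nabla P(z)\|$ and take the steps of the cycle in \eqref{eq:it}, with $\lambda=\beta$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The method is stated in Algorithm \ref{alg}. It keeps the update \eqref{eq:it} and replaces \eqref{eq:qp} by a constant multiplier with a safeguard. Each iteration costs the same as in \cite{pgd}. Apart from $z$, only a few scalars pass from one iteration to the next.

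\section{Convergence Analysis}
We first show what cannot be achieved without frequent increases of the step size.

\begin{theorem}\label{thm:low1}
Fix $d\ge1$. Let either $R=1$ and $\eta=0$, or $R>1$ and $0<\eta<1/2$. There is $c_0>0$ such that, for every sufficiently small $\eps$, some problem has the following properties.
\begin{enumerate}
\item[(a)] Assumptions \ref{a:f}--\ref{a:reg} hold with an absolute constant $L$ and $\kappa=1$. The function $g$ is a strongly convex quadratic in $y$, and $h(z_0)=0$.
\item[(b)] For every perturbed gradient sequence of depth $d$ started at $z_0$, if $z_K$ is a weak $\eps$-KKT point or $\|\nabla\ell(x_K)\|^2\le\eps$, then
\[
\eps^{3/2-\eta}K+\eps\,U_R\ \ge\ c_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:low1}.\end{proof}

\begin{remark}[Source of the obstruction]
The upper-level gradient pushes the follower off the feasible set by about $\gamma_k$ per step. If $\gamma_k\gg\delta$, cancelling this push inside a tube of radius $\cO(\delta)$ takes a large gain, which also amplifies every small disturbance. The iterates must therefore spend a constant fraction of the time outside the tube. Our instance pushes the leader backward at those times. Hence only steps of size $\cO(\delta)$ make lasting progress, and the step sizes must add up to $\Omega(1/\eps)$.
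\end{remark}

\begin{remark}[Scope]
In our instance $g$ does not depend on $x$. The updates of BOME and V-PBGD then have the form $-\gamma_k(\nabla f+\lambda_k\nabla g)$, whatever their inner loops return, so the theorem applies to them. Solving the lower level exactly at the end does not help, since (b) covers $\nabla\ell(x_K)$. If the two leader coordinates are reassigned to the follower, $g$ remains a convex quadratic satisfying Assumption \ref{a:reg}, and the proof of the KKT statement is unchanged. For that instance, a separate step size for $x$ does not help either.
\end{remark}

Without regularity we consider \eqref{eq:it} with $0<\gamma_k\le1$ and, for some $B\ge1$,
\begin{equation}\label{eq:HB}
0\le\lambda_k\le B\Big(\frac1{\gamma_k}+\frac1{\|\nabla h(z_k)\|}\Big).
\end{equation}
This holds with $B=\cO(1)$ for the first rule in \eqref{eq:qp} if $\alpha\gamma_k=\cO(1)$, and for the second if $\alpha\sqrt{h(z_0)}=\cO(1)$. It also holds for penalty methods with $\gamma_k\lambda_k=\cO(1)$, and for any nonnegative multipliers that keep $\|\Delta_k\|$ bounded.

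\begin{theorem}\label{thm:low2}
For every sufficiently small $\eps$, some problem has the following properties.
\begin{enumerate}
\item[(a)] Assumptions \ref{a:f} and \ref{a:g} hold with an absolute constant $L$. The function $g$ is convex in $y$ with a unique minimizer, and $h(z_0)=0$.
\item[(b)] For every $B\ge1$ and every sequence \eqref{eq:it} started at $z_0$ with $0<\gamma_k\le1$ and \eqref{eq:HB}, if $z_K$ is a weak $\eps$-KKT point, then
\[
\eps^2K+\eps\ln(1/\eps)\,(U_1+1)\ \ge\ \frac1{2000B}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:low2}.\end{proof}

The method of \cite{pgd} attains both bounds. Part (ii) below is the result of \cite{pgd}, restated under our assumptions.

\begin{theorem}\label{thm:const}
Let Assumptions \ref{a:f} and \ref{a:g} hold and let $h(z_0)\le\eps/8$. Run \eqref{eq:it} and \eqref{eq:qp} with $\gamma_k=\gamma$.
\begin{enumerate}
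\item[(i)] With either choice of $\rho_k$, $0\le\alpha\le\delta/(16L^2)$ and $\gamma=\eps/(16L^3)$, an $\eps$-KKT point is reached within $64L^4\eps^{-2}$ iterations.
\item[(ii)] Under Assumption \ref{a:reg}, with the first choice of $\rho_k$, $\alpha=\delta/(4\kappa L)$ and $\gamma=\alpha/(8L^2)$, an $\eps$-KKT point is reached within $512\kappa^4L^4\eps^{-3/2}$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:const}.\end{proof}

\begin{corollary}
Fix a sufficiently large $L$, and consider starting points with $h(z_0)\le\eps/8$. Among iterations \eqref{eq:it} with nonincreasing steps in $(0,1]$, the best worst-case complexity is $\Theta(\eps^{-3/2})$ under Assumption \ref{a:reg}. Without that assumption, and subject to \eqref{eq:HB} for a fixed $B\ge2L$, it is $\Theta(\eps^{-2})$.
\end{corollary}
\begin{proof}Put $U_1=0$ in Theorems \ref{thm:low1} and \ref{thm:low2}, and apply Theorem \ref{thm:const}. The proof of its part (i) shows that $\lambda_k\|\nabla h(z_k)\|\le2L$.\end{proof}

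Allowing the step size to increase changes both exponents.

\begin{theorem}\label{thm:fast}
Let Assumptions \ref{a:f} and \ref{a:g} hold. Algorithm \ref{alg} returns an $\eps$-KKT point after the following number of iterations \eqref{eq:it}.
\begin{enumerate}
\item[(i)] Under Assumption \ref{a:reg}, the two-level cycle needs $\cO(\eps^{-1}\log(1/\eps))$ iterations, and $U_1=\cO(1/\eps)$.
\item[(ii)] For every $\eta>0$, the ruler cycle with a suitable $D=D(\eta)$ needs $\cO(\eps^{-7/4-\eta})$ iterations.
\end{enumerate}
In both cases $h(z_k)\le\eps$, $\gamma_k\le1$ and $\lambda_k\|\nabla h(z_k)\|\le6L^2$ for all $k$. The hidden constants depend only on $L$, $\kappa$ and $\eta$.
\end{theorem}
\begin{proof}See Appendix \ref{app:fast}.\end{proof}

\begin{remark}
Algorithm \ref{alg} has depth $1$ and satisfies \eqref{eq:HB}, so both lower bounds apply to it. It is faster only because its step size increases often. By Theorem \ref{thm:low1}, any such method with $K=o(\eps^{-3/2})$ has $K\ge U_1=\Omega(1/\eps)$. Thus in (i) the number of increases is optimal, and the number of iterations is optimal up to the logarithm.
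\end{remark}

\section{Conclusion}
With nonincreasing step sizes, perturbed gradient descent has complexity $\Theta(\eps^{-3/2})$ under regularity and, subject to \eqref{eq:HB}, $\Theta(\eps^{-2})$ without it. Cyclic step sizes improve both exponents. In the regular case they recover the feasibility guarantee of the flow and, up to a logarithm, its rate.

Some limitations remain. We do not know whether \eqref{eq:HB} can be removed from Theorem \ref{thm:low2}, and we have not proved a lower bound matching the exponent $7/4$. The lower-level dimension of our instances is polynomial in $1/\eps$. The constants proved for the ruler cycle are far too large for practical use.

\clearpage
\appendix
\section{Proofs of the Lower Bounds}
In this appendix $\delta$ is sufficiently small in terms of the fixed parameters. Both theorems are trivial if $K>\delta^{-4}$, so we assume $K\le\delta^{-4}$. The starting point is $z_0=0$. An \emph{interval} of indices is a set of consecutive integers in $\{0,\dots,K-1\}$.

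\subsection{Two Common Ingredients}
Let $q=(d+1)\lceil\delta^{-4}\rceil+1$ and $a\in\{0,1\}$. Put $s(\theta)=a+(1+\cos\theta)/2$. Let $G$ be the $q\times q$ diagonal matrix with entries $s((2i-1)\pi/(2q))$, $1\le i\le q$, and let $\mathbf e=q^{-1/2}(1,\dots,1)^\top$. For a nonzero real polynomial $p$, let $\|p\|_\infty$ be the maximum of $|p|$ on $[a,a+1]$, and let
\[
M(p)=\exp\Big(\frac1\pi\int_0^\pi\ln|p(s(\theta))|\,d\theta\Big).
\]
Note that $M$ is multiplicative.

\begin{lemma}\label{lem:poly}
If $\deg p\le N<q$ and $\xi\ge0$, then
\[
4^{-N}\|p\|_\infty\le M(p)\le\|p(G)\mathbf e\|,\qquad
\|p\|_\infty\le\sqrt{2q}\,\|p(G)\mathbf e\|,\qquad
|p(a-\xi)|\le e^{2N\sqrt\xi}\|p\|_\infty .
\]
\end{lemma}
\begin{proof}
Gauss--Chebyshev quadrature with $q$ nodes is exact up to degree $2q-1$. Hence $\|p(G)\mathbf e\|^2$ is the mean of $p(s(\theta))^2$, and Jensen's inequality gives $M(p)\le\|p(G)\mathbf e\|$.

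Write $p(s(\theta))=e^{-\mathrm iN\theta}\tilde p(e^{\mathrm i\theta})$ with $\deg\tilde p\le2N$. If $\tilde p$ has leading coefficient $p_*$ and roots $r_j$, Jensen's formula gives
$M(p)=|p_*|\prod_j\max\{1,|r_j|\}\ge2^{-2N}\|p\|_\infty$.
Cauchy--Schwarz, applied to the $2N+1$ coefficients of $\tilde p$, gives the second claim.

Finally, by the extremal property of Chebyshev polynomials, $|p(a-\xi)|/\|p\|_\infty$ is at most $T_N(1+2\xi)=\cosh(2N\operatorname{arsinh}\sqrt\xi)\le e^{2N\sqrt\xi}$.
\end{proof}

The second ingredient introduces a small disturbance in a new direction at each step. In both instances the leader's variable is $x=(u,w)\in\R^2$, and $g$ does not depend on $x$. The follower's variable contains blocks $v_1,\dots,v_{\bar\jmath}\in\R^q$, where $\bar\jmath=\lceil7\delta^{-6}\rceil$. Fix a smooth $\psi:\R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. With $\tau=\delta^5/2$, set
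\[
f_{\rm c}(z)=-2\sin(\delta^3w)+\tau^2\sum_{j=1}^{\bar\jmath}\psi(w/\tau-j)\sin(\mathbf e^\top v_j).
\]
At most two summands are nonzero at any point. Thus $f_{\rm c}$ and its first two derivatives are bounded by absolute constants. No other term of $f$ will depend on $w$.

\begin{lemma}\label{lem:fresh}
If $1\le k<K$ and $\gamma_{k-1},\gamma_k\ge\delta^2$, there is $j\in\{1,\dots,\bar\jmath\}$ such that $\psi(w_k/\tau-j)=1$ and $\psi(w_i/\tau-j)=0$ for all $i\le K$ other than $k$.
\end{lemma}
\begin{proof}
For $0\le w\le\delta^{-3}$ we have $-\partial_wf=2\delta^3\cos(\delta^3w)+\cO(\tau)\in[\delta^3,3\delta^3]$. By induction, $w_{i+1}-w_i\ge\gamma_i\delta^3$ and $0\le w_i\le3/\delta$ throughout the run. The two increments adjacent to $w_k$ are at least $2\tau$. Take $j$ to be a nearest integer to $w_k/\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low1}}\label{app:low1}
\textbf{The instance.} Take $a=1$. Let $\omega=S\delta\le1$, where the constant $S\ge128$ is chosen in Step 4 and depends only on $R$ and $\eta$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. With $y=(v_0,v_1,\dots,v_{\bar\jmath})$, where also $v_0\in\R^q$, define
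\[
g=\frac12\sum_{j\ge0}v_j^\top Gv_j,\qquad
f=-2\sin(\delta u)-\frac{\omega^2}8\cos\Big(\frac u\omega\Big)\chi\Big(\frac{\|y\|^2}{\omega^2}\Big)-\sin(\mathbf e^\top v_0)+f_{\rm c}.
\]
The function $f$ and its first two derivatives are bounded by absolute constants. Since $I\preceq G\preceq2I$, part (a) follows.

We have $y^\star(x)=0$, and $h\le\eps$ implies $\|y\|\le\delta\le\omega/2$. The term containing $\chi$ vanishes at all such points. Also, $J^\top\nu$ has no $u$-component. Either hypothesis on $z_K$ in (b) therefore gives $|\cos(\delta u_K)|\le1/2$, so
\begin{equation}\label{eq:far}
|u_K|>1/\delta .
\end{equation}

\medskip\noindent\textbf{Step 1: staying near the feasible set requires expansion.}
Call the index $k$ \emph{inside} if $\|y_k\|<\omega$, and \emph{outside} otherwise. On this instance, Definition \ref{def:depth} says that $x_{k+1}=x_k-\gamma_k\nabla_xf(z_k)$ and
\[
v_{j,k+1}=a_k(G)v_{j,k}-\gamma_kb_k(G)\nabla_{v_j}f(z_k)\quad\text{for all }j,
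\]
for polynomials $a_k,b_k$ of degree at most $d+1$ with $a_k(0)=b_k(0)=1$. The term containing $\chi$ contributes $\theta_kv_{j,k}$ to $\nabla_{v_j}f(z_k)$, where the scalar $\theta_k$ is the same for all $j$ and $|\theta_k|\le1/2$.

Put $p_k=a_k-\gamma_k\theta_kb_k$, so that $|p_k(0)|\ge1/2$, and let $C=30^{d+1}$. Since $4e^2<30$, Lemma \ref{lem:poly} with $\xi=1$ gives
\begin{equation}\label{eq:always}
M(b_k)\ge1/C,\qquad 2C\,M(p_k)\ge1 .
\end{equation}
The first block satisfies
$v_{0,k+1}=p_k(G)v_{0,k}+\gamma_k\cos(\mathbf e^\top v_{0,k})\,b_k(G)\mathbf e$.
If $k$ and $k+1$ are both inside, it follows that $\omega+\omega\|p_k\|_\infty\ge\gamma_k/(2C)$. If moreover $\gamma_k\ge\gamma_*:=8C^3\omega$, then $\|p_k\|_\infty\ge\gamma_k/(4C\omega)$, and so
\begin{equation}\label{eq:expand}
2C\,M(p_k)\ge\gamma_k/(2C\omega).
\end{equation}

\medskip\noindent\textbf{Step 2: counting outside indices.}
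Let $I$ be an interval on which $\gamma_k\ge\gamma\ge\gamma_*$, and let $\out(I)$ be its number of outside indices. We claim that
\begin{equation}\label{eq:count}
|I|-4\out(I)\le3+\frac{22\ln(1/\delta)}{\ln(\gamma/(2C\omega))}.
\end{equation}
This is clear if no index of $I$ after the second is inside. Otherwise let $k$ be the second index of $I$, let $k'>k$ be its last inside index, and put $N=k'-k-1$.

The block $j$ given by Lemma \ref{lem:fresh} is zero up to time $k$, and $f_{\rm c}$ acts on it only at that time. Hence
\[
v_{j,k'}=-\gamma_k\tau^2\Big(b_k\prod_{k<i<k'}p_i\Big)(G)\,\mathbf e .
\]
This polynomial has degree less than $q$, and $\|v_{j,k'}\|<\omega$. By Lemma \ref{lem:poly} and \eqref{eq:always},
\[
\prod_{k<i<k'}M(p_i)\le\frac{C\omega}{\gamma_k\tau^2}\le\delta^{-11}.
\]
Let $N_2$ be the number of $i$ with $k<i<k'$ for which both $i$ and $i+1$ are inside. By \eqref{eq:always} and \eqref{eq:expand},
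$(\gamma/(2C\omega))^{N_2}\le(2C)^N\delta^{-11}$.
Since $\gamma/(2C\omega)\ge(2C)^2$, we obtain
\[
N_2\le\frac N2+\frac{11\ln(1/\delta)}{\ln(\gamma/(2C\omega))}.
\]
At least $(N-N_2)/2$ indices strictly between $k$ and $k'$ are outside, and so are all indices of $I$ after $k'$. Only the three indices $k-1$, $k$ and $k'$ remain. This proves \eqref{eq:count}.

\medskip\noindent\textbf{Step 3: the leader must cross many barriers.}
We have
\[
u_{k+1}-u_k=\gamma_k\Big(2\delta\cos(\delta u_k)-\frac\omega8\sin(u_k/\omega)\,\chi(\|y_k\|^2/\omega^2)\Big).
\]
This increment has absolute value at most $\omega/4$, and it is nonnegative when $u_k\in[-\omega,0]$. Thus $u_k\ge-\omega$ for all $k$, and \eqref{eq:far} gives $u_K>1/\delta$.

Call the sets $\omega(2\pi i+[\pi/6,5\pi/6])$, $i=0,1,\dots$, \emph{barriers}. At least $1/(7S\eps)$ of them lie in $[0,1/\delta]$. For each of these, take the first time at which $u_k$ is to its right, and the last earlier time at which $u_k$ is to its left. Call the interval $I$ strictly between these times a \emph{crossing}.

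During a crossing, $u_k$ lies in the barrier, so distinct crossings are disjoint. The increments over $I$ add up to at least $(2\pi/3-1/4)\omega\ge\omega$. Since $\sin(u/\omega)\ge1/2$ on a barrier, division by $\delta$ gives
\begin{equation}\label{eq:cross}
S\le2\sum_{k\in I}\gamma_k-\frac S{16}\sum_{k\in I\text{ outside}}\gamma_k .
\end{equation}

\medskip\noindent\textbf{Step 4: a crossing without a jump is slow.}
Suppose that $\gamma_{k+1}\le R\gamma_k$ whenever $k$ and $k+1$ belong to the crossing $I$.

\smallskip\emph{Case $R=1$.} Take $S=256$. For $\gamma\in(0,1]$, the set $I_\gamma=\{k\in I:\gamma_k\ge\max(\gamma,\gamma_*)\}$ is an interval. Writing each $\gamma_k\ge\gamma_*$ as the integral of the indicator of $\{\gamma\le\gamma_k\}$, we deduce from \eqref{eq:cross} that
\[
256\le2\gamma_*|I|+2\int_0^1\big(|I_\gamma|-4\out(I_\gamma)\big)\,d\gamma .
\]
For $\gamma\ge\sqrt\delta$, the denominator in \eqref{eq:count} is at least $\frac13\ln(1/\delta)$, so the integrand is at most $69$. The range $\gamma<\sqrt\delta$ contributes at most $\sqrt\delta\,(3+22\ln(1/\delta))\le1$. Hence $|I|\ge1/\gamma_*$.

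\smallskip\emph{Case $R>1$.} Take $N=\lceil4+22/\eta\rceil$ and $S=32NR^N$. Suppose that $k\in I$ is not among the first $N$ indices of $I$ and that $\gamma_k\ge\delta^{1-2\eta}$. The preceding $N$ steps are then at least
\[
\gamma_kR^{-N}\ge2C\omega\delta^{-\eta}\ge\gamma_* .
\]
For these indices the right side of \eqref{eq:count} is at most $3+22/\eta<N$. So one of them, say $i$, is outside, and $\gamma_k\le R^N\gamma_i$. Each $i$ arises in this way from at most $N$ indices $k$. Consequently
\[
\sum_{k\in I}\gamma_k\le N+\delta^{1-2\eta}|I|+NR^N\sum_{i\in I\text{ outside}}\gamma_i .
\]
Now \eqref{eq:cross} gives $S\le2N+2\delta^{1-2\eta}|I|$, and hence $|I|\ge\delta^{2\eta-1}$.

\smallskip In both cases $|I|\ge\eps^{\eta-1/2}/(8C^3S)$. At most $U_R$ crossings contain a jump, and the lengths of the others add up to at most $K$. Counting the crossings gives
\[
8C^3S\,\eps^{1/2-\eta}K+U_R\ge\frac1{7S\eps},
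\]
which proves (b). \qed

\subsection{Proof of Theorem \ref{thm:low2}}\label{app:low2}
\textbf{The instance.} Take $a=0$ and $d=1$. Fix a smooth odd function $\phi$ with $0\le\phi'\le4$, $\phi'(0)>0$ and $\phi=2$ on $[1,\infty)$. Fix a smooth $F$ with $-1\le F'\le0$, $F'=-1$ on $(-\infty,1]$ and $F'=0$ on $[2,\infty)$. With $y=(t,v_1,\dots,v_{\bar\jmath})$ and $t\in\R$, define
\[
g=\delta\int_0^t\phi+\frac12\sum_jv_j^\top G^{1/2}v_j,\qquad f=-2\sin(\delta u)+F(t)+f_{\rm c}.
\]
Part (a) is immediate. We have $h=\eps\phi(t)^2+\sum_jv_j^\top Gv_j$ and $|\partial_th|\le16\eps$.

\medskip\noindent\textbf{Step 1: the multipliers must balance the drift.}
Let $z_K$ be a weak $\eps$-KKT point. As in \eqref{eq:far}, $|u_K|>1/\delta$. Since $|u_{k+1}-u_k|\le2\delta\gamma_k$, we have $\sum_{k<K}\gamma_k\ge1/(2\eps)$.

On $\{t\ge1\}$ we have $\partial_th=0$, $\partial_tf\le0$ and $h\ge4\eps$. A sequence that enters this region never leaves it, so $t_k<1$ for all $k\le K$. With $\mu_k=\gamma_k\lambda_k|\partial_th(z_k)|$, it follows that $t_{k+1}\ge t_k+\gamma_k-\mu_k$. Thus
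\begin{equation}\label{eq:balance}
\frac1{2\eps}\le\sum_{k<K}\gamma_k\le1+\sum_{k<K}\mu_k .
\end{equation}
Put $l_k=2\gamma_k\lambda_k$. Then $\mu_k\le8\eps l_k$, and \eqref{eq:HB} gives $\mu_k\le B(16\eps+\gamma_k)$. It also gives
\begin{equation}\label{eq:smallmu}
\mu_k\le32B\eps\qquad\text{if }\gamma_k<16\eps\text{ or }\|\nabla h(z_k)\|>1 .
\end{equation}

\medskip\noindent\textbf{Step 2: stability limits the multipliers.}
Let $I$ be an interval on which $\gamma_k\ge16\eps$ and $\gamma/2<\gamma_k\le\gamma$. Then $\mu_k\le2B\gamma$ on $I$. We claim that
\begin{equation}\label{eq:dyadic}
\sum_{k\in I}\mu_k\le\frac12\sum_{k\in I}\gamma_k+256B\eps|I|+100B\gamma\ln(1/\delta).
\end{equation}
This follows from \eqref{eq:smallmu} if $\|\nabla h(z_i)\|>1$ at every index of $I$ after the second. Otherwise let $k$ be the second index of $I$, and let $k'>k$ be its last index with $\|\nabla h(z_{k'})\|\le1$. Put $N=k'-k-1$ and $p(s)=\prod_{k<i<k'}(1-l_is)$.

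The block given by Lemma \ref{lem:fresh} satisfies $v_{j,k'}=-\gamma_k\tau^2p(G)\mathbf e$. The least eigenvalue of $G$ is $\sin^2(\pi/(4q))\ge1/(4q^2)$, so $\|v_{j,k'}\|\le2q^2$. By Lemma \ref{lem:poly},
\[
\|p\|_\infty\le\frac{2q^2\sqrt{2q}}{\delta^2\tau^2}\le\delta^{-23}.
\]
Take $\xi=4\eps/(B\gamma)$. Then $l_i\xi\ge\mu_i/(2B\gamma)$, and the latter number lies in $[0,1]$. The last inequality of Lemma \ref{lem:poly} gives
\[
\sum_{k<i<k'}\frac{\mu_i}{4B\gamma}\le\sum_{k<i<k'}\ln(1+l_i\xi)=\ln p(-\xi)\le23\ln(1/\delta)+\frac{4N\delta}{\sqrt{B\gamma}} .
\]
Multiply by $4B\gamma$ and use $16\delta\sqrt{B\gamma}\le\gamma/4+256B\eps$ and $\gamma/4\le\gamma_i/2$. The indices $k-1$, $k$ and $k'$ add at most $6B\gamma$, and those after $k'$ are covered by \eqref{eq:smallmu}. This proves \eqref{eq:dyadic}.

\medskip\noindent\textbf{Step 3: summation.}
Split the run into $U_1+1$ intervals on which the step size is nonincreasing. In each, group the indices with $\gamma_k\ge16\eps$ according to the ranges $(\gamma/2,\gamma]$ with $\gamma=1,\frac12,\frac14,\dots$. Each group is an interval. Summing \eqref{eq:smallmu} and \eqref{eq:dyadic} gives
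\[
\sum_{k<K}\mu_k\le\frac12\sum_{k<K}\gamma_k+256B\eps K+100B(U_1+1)\ln(1/\eps).
\]
Together with \eqref{eq:balance}, this yields
$\frac14\le\eps+256B\eps^2K+100B(U_1+1)\eps\ln(1/\eps)$,
which implies (b). \qed

\section{Proofs of the Upper Bounds}
If $h(z)\le1$, then Assumption \ref{a:g} gives, for every $z'$,
\begin{equation}\label{eq:hsmooth}
\|\nabla h(z')-\nabla h(z)\|\le\big(2L^2+2L\|c(z)\|\big)\|z'-z\|\le4L^2\|z'-z\| .
\end{equation}

\subsection{Proof of Theorem \ref{thm:const}}\label{app:const}
Subscripts denote evaluation at $z_k$. Complementarity in the QP gives $\nabla f_k^\top\Delta_k=-\|\Delta_k\|^2+\lambda_k\alpha\rho_k$. As long as $h_k\le1$, we therefore have
\begin{equation}\label{eq:two}
f_{k+1}\le f_k-\frac\gamma2\|\Delta_k\|^2+\gamma\lambda_k\alpha\rho_k,\qquad
h_{k+1}\le h_k-\gamma\alpha\rho_k+2L^2\gamma^2\|\Delta_k\|^2 .
\end{equation}

(i) Suppose $h_i\le\eps$ and $\|\Delta_i\|^2>\eps$ for all $i\le k$. Both choices of $\rho_i$ then satisfy $\alpha\rho_i\le\eps\|\nabla h_i\|/(8L)$. Hence $\lambda_i\|\nabla h_i\|\le2L$ and $\lambda_i\alpha\rho_i\le\eps/4$. By \eqref{eq:two}, $f_{i+1}\le f_i-\gamma\|\Delta_i\|^2/4$, so $\sum_{i\le k}\gamma\|\Delta_i\|^2\le4L$. This gives $h_{k+1}\le\eps/8+8L^3\gamma\le\eps$ and $k+1\le4L/(\gamma\eps)$. The claim follows by induction.

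(ii) Let $V=f+h/\alpha$. Since $\lambda_k\rho_k\le L\|\nabla h_k\|+\alpha\|\nabla h_k\|^2$ and $\alpha\le1/4$, \eqref{eq:two} and Young's inequality give
\[
V_{k+1}\le V_k-\frac\gamma4\big(\|\Delta_k\|^2+\|\nabla h_k\|^2\big)+\frac{\gamma\alpha^2L^2}2 .
\]
If $z_k$ is not an $\eps$-KKT point, the term in parentheses exceeds $\eps/\kappa^2$, and $V$ decreases by at least $\gamma\eps/(8\kappa^2)$. As $V_0-\inf f\le2\kappa L$, this keeps $h_{k+1}\le1$ and can happen at most $16\kappa^3L/(\gamma\eps)$ times in a row. \qed

\subsection{Properties of the Cycles}
\begin{lemma}\label{lem:twolevel}
The two-level cycle is a $(T,6Q)$-cycle for $\{0\}\cup[\Lambda/Q,\Lambda]$.
\end{lemma}
\begin{proof}
The case $T\Lambda\le1$ is immediate, so let $T\Lambda>1$. On $[\Lambda/Q,\Lambda]$, each short step contributes a factor in $[0,1-1/Q]$, and the product of these factors is at most $(2T\Lambda)^{-2}$. Thus $|p_{0,N}|\le1/(2T\Lambda)$ there, which gives (C1). For $i\ge1$, $p_{i,j}$ involves only short steps. The sum in (C2) is therefore at most $\sum_i\gamma_i\le(4Q+2)T$. The sum in (C3) is at most $1+\sum_{i\ge0}(1-1/Q)^i=1+Q$.
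\end{proof}

\begin{lemma}\label{lem:ruler}
The ruler cycle is a $(T,5D^{2b+4}H)$-cycle for $[0,D^{H-1}/T]$.
\end{lemma}
\begin{proof}
By scaling, we may take $T=D^{H-1}$ and $\Sigma=[0,1]$. The cycle is then the list $W_H$, where $W_0$ is empty and
\[
W_{j+1}=(W_j,\ \sigma_1D^j,\ W_j,\ \sigma_2D^j,\ \dots,\ \sigma_{b-1}D^j,\ W_j).
\]
Since $b\le D/2$, induction shows that the steps of $W_j$ add up to at most $D^{j+1}$.

Let $\pi_j(t)$ be the product of $1-\gamma t$ over the steps $\gamma$ of $W_j$. For $t\le D^{-j}$, all these factors lie in $[0,1]$. The standard Chebyshev estimate gives
\begin{equation}\label{eq:cheb}
\Big|\prod_{i<b}(1-\sigma_it)\Big|\le2e^{-2(b-1)/\sqrt D}\le D^{-4}\qquad\text{for }1/D\le t\le1 .
\end{equation}
A \emph{unit of level $j$} is a step $\sigma_iD^j$ together with an adjacent copy of $W_j$. It has $b^j$ steps, and its polynomial is $(1-\sigma_iD^jt)\pi_j(t)$.

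\smallskip\emph{Damping.} We claim that, for $D^{-j}<t\le1$,
\begin{equation}\label{eq:damp}
|\pi_j(t)|\le(D^{j+1}t)^{-2},\qquad|(1-\sigma_iD^jt)\pi_j(t)|\le(D^{j+1}t)^{-1}.
\end{equation}
The second inequality follows from the first, and both are vacuous for $j=0$. Assume that they hold for $j$. For $t>D^{-j}$ they give
$|\pi_{j+1}(t)|\le(D^{j+1}t)^{-2}D^{-(b-1)}\le(D^{j+2}t)^{-2}$.
For $D^{-j-1}<t\le D^{-j}$, \eqref{eq:cheb} gives $|\pi_{j+1}(t)|\le D^{-4}\le(D^{j+2}t)^{-2}$. This proves the claim.

\smallskip\emph{Condition (C1).} For $t>D^{-H}$, use \eqref{eq:damp}. For $t\le D^{-H}$, all factors lie in $[0,1]$ and one step is at least $T$, so $0\le\pi_H(t)\le1-Tt$.

\smallskip\emph{Products of units.} The polynomial of a unit of level $j$ is bounded in absolute value by $D$ on $(D^{-j-1},D^{-j}]$, and by $1$ elsewhere on $[0,1]$. These bands are disjoint. Hence a product containing fewer than $b$ units of each level is bounded by $C_0:=D^b$. By the recursion, every initial segment and every final segment of $W_j$ splits into units in this way.

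\smallskip\emph{Condition (C3).} Fix $1\le j'\le H$. A final segment of $W_{j'}$ with length in $[b^j,b^{j+1})$ contains a unit of level $j$. By \eqref{eq:damp}, its polynomial $p$ satisfies $|tp(t)|\le C_0D^{-j}$ on $[0,1]$. The steps that immediately precede such segments lie among the last $b^{j+1}$ steps of $W_{j'}$, so they add up to at most $2D^{j+2}$. The very last step contributes at most $D$. Summing over $j<j'$, the sum in (C3) for $W_{j'}$ is at most $3C_0D^2H$.

\smallskip\emph{Condition (C2).} Split an initial segment of $W_H$ into units $(W_j,\sigma_iD^j)$, and consider the contribution of one unit of level $j$ to the sum in (C2). The later units give a factor of at most $C_0$. Using $|1-\sigma_iD^jt|\le1+D^{j+1}t$ and the previous paragraph, the contribution is at most
\[
C_0\big(C_0D^{j+1}+D^{j+1}\cdot3C_0D^2H+D^{j+1}\big)\le5C_0^2HD^{j+3}.
\]
There are fewer than $b\le D/2$ units of each level $j<H$. The total is therefore at most $5C_0^2HD^{H+3}=5D^{2b+4}HT$.
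\end{proof}

The next lemma transfers these properties to a nonconvex function.

\begin{lemma}\label{lem:nonlinear}
Let $\zeta=\nabla P(z)\ne0$ and $T=r/\|\zeta\|$. Let $A$ be a symmetric matrix with spectrum in $\Sigma$, and suppose that
\[
\|\nabla P(z+s)-\zeta-As\|\le\xi\|s\|\quad\text{for }\|s\|\le2\Theta r,\qquad\text{where }\ \xi T\Theta^2\le1/200 .
\]
Run gradient descent on $P$ from $z$ with a $(T,\Theta)$-cycle for $\Sigma$. Then all iterates lie within $2\Theta r$ of $z$, and the last one, $z^+$, satisfies
\[
P(z^+)+\frac r2\|\nabla P(z^+)\|\le P(z)+\frac r2\|\zeta\|-\frac r3\|\zeta\| .
\]
\end{lemma}
\begin{proof}
Let $s_j$ be the displacement after $j$ steps, and let $e_j=\nabla P(z+s_j)-\zeta-As_j$. Then
\[
s_j=-\sum_{i\le j}\gamma_i\,p_{i,j}(A)(\zeta+e_{i-1}).
\]
Induction with (C2) gives $\|s_j\|\le2\Theta r$ and $\|e_j\|\le\|\zeta\|/(100\Theta)$ for all $j$.

Put $p=p_{0,N}$ and $\varphi=\sum_i\gamma_ip_{i,N}$, so that $t\varphi(t)=1-p(t)$. Write $s_N=\bar s+E$ with $\bar s=-\varphi(A)\zeta$. By (C2) and (C3), $\|E\|\le r/100$ and $\|AE\|\le\|\zeta\|/100$. Let $\theta=\|p(A)\zeta\|/\|\zeta\|\le1$. Since $\zeta+A\bar s=p(A)\zeta$,
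\begin{equation}\label{eq:gradend}
\|\nabla P(z^+)\|\le(\theta+1/50)\|\zeta\| .
\end{equation}

Let $\mathcal Q(s)=\zeta^\top s+\frac12s^\top As$. By (C1), $\varphi(1+p)\ge Tp^2$ on $\Sigma$, and so
\[
\mathcal Q(\bar s)=-\tfrac12\zeta^\top\varphi(A)\big(I+p(A)\big)\zeta\le-\tfrac12\theta^2r\|\zeta\| .
\]
Therefore
\[
P(z^+)-P(z)\le\mathcal Q(\bar s)+(p(A)\zeta)^\top E+\tfrac12E^\top AE+\tfrac\xi2\|s_N\|^2\le r\|\zeta\|\Big(\frac1{40}-\frac{\theta^2}2\Big).
\]
Add $r/2$ times \eqref{eq:gradend}. The claim follows because $\frac{\theta-\theta^2}2+\frac1{40}+\frac1{100}<\frac16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}
We show by induction over the passes of the loop that all iterates satisfy $h\le\eps$, and that each pass decreases
\[
V(z)=P(z)+\frac r2\min\{\|\nabla P(z)\|,3L\}.
\]
Initially $V(z_0)-\inf f\le3\kappa L$. Let $z$ be the point at the start of a pass.

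\medskip\noindent\textbf{Safeguard steps.} Suppose $\beta\|\nabla h(z)\|>2L$, and let $\mathbf n=\nabla h(z)/\|\nabla h(z)\|$. The direction $\Delta=-\nabla f(z)-2L\mathbf n$ satisfies $L\le\|\Delta\|\le3L$ and $\mathbf n^\top\Delta\le-L$. By \eqref{eq:hsmooth}, $h$ changes by at most $-\gamma L\|\nabla h(z)\|+18L^4\gamma^2\le0$.

Since $\nabla P(z)=-\Delta+(\beta\|\nabla h(z)\|-2L)\mathbf n$, we have $\nabla P(z)^\top\Delta\le-\|\Delta\|^2$. Using \eqref{eq:hsmooth} and $L+4L^2\beta\le5L^2\beta$, we see that $P$ decreases by at least $\gamma L^2/2=1/(18\beta)$. As $3Lr/2\le1/(36\beta)$, $V$ decreases by at least $1/(36\beta)$.

\medskip\noindent\textbf{Cycles.} Now suppose $\beta\|\nabla h(z)\|\le2L$ and $\|\nabla P(z)\|>\delta$. Then $\|\nabla P(z)\|\le3L$ and $T\le r/\delta$, so $T\Lambda\le1/\delta$. For a point $\bar z$ chosen below, let $A=2\beta J(\bar z)^\top J(\bar z)$. We have
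\[
\nabla h(z+s)-\nabla h(z)=2\big(J(z+s)-J(z)\big)^\top c(z)+2J(z+s)^\top\int_0^1J(z+ts)s\,dt .
\]
For $\|s\|\le2\Theta r\le1/\beta$, the linearization bound in Lemma \ref{lem:nonlinear} therefore holds with
\[
\xi=L+2\beta L\|c(z)\|+4L^2\big(\beta\|z-\bar z\|+1\big).
\]

In case (ii), take $\bar z=z$. Then $\xi\le7L^2\beta\delta$, and Lemma \ref{lem:ruler} covers the spectrum of $A$.

In case (i), $\|c(z)\|\le2\kappa L/\beta$. The gradient of $\|c\|$ has norm at least $1/(2\kappa)$ wherever $c\ne0$. By Ekeland's principle there is thus a point $\bar z$ with $c(\bar z)=0$ and $\|z-\bar z\|\le2\kappa\|c(z)\|$. This gives $\xi\le25\kappa^2L^3$. Apply Assumption \ref{a:reg} at $\bar z+tv$ and let $t\to0$ to obtain
\[
\|J(\bar z)v\|\le2\kappa\|J(\bar z)^\top J(\bar z)v\|\qquad\text{for all }v .
\]
This is the familiar spectral gap of a PL function at a minimizer; see \cite{rb}. It shows that the spectrum of $A$ lies in $\{0\}\cup[\Lambda/Q,\Lambda]$, so Lemma \ref{lem:twolevel} applies.

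In both cases $\xi\le9\kappa L^2\beta\delta$, and hence $\xi T\Theta^2\le1/200$. By Lemma \ref{lem:nonlinear}, the cycle stays within $1/\beta$ of $z$ and decreases $V$ by at least $r\delta/3$.

\medskip\noindent\textbf{Feasibility.} During a cycle, $\|c\|\le\|c(z)\|+L/\beta$. In case (i) this is at most $3\kappa L/\beta=\delta$. In case (ii), $V(z)\le V(z_0)$ gives $h(z)\le3\eps/8$, so the bound is at most $\sqrt{3/8}\,\delta+\eps/8\le\delta$. This completes the induction, and shows that the returned point is an $\eps$-KKT point with multiplier $\beta$.

During a cycle we also have $\beta\|\nabla h\|\le2L+4L^2\le6L^2$ by \eqref{eq:hsmooth}, and $\gamma_i\le\Theta T\le1$ by (C2). Safeguard steps satisfy both bounds as well.

\medskip\noindent\textbf{Counting iterations.} Since $V\ge\inf f$, there are $\cO(\beta)$ safeguard steps and $\cO(1/(r\delta))=\cO(\Theta^2\beta/\delta)$ cycles.

In case (i) this gives $\cO(1/\eps)$ passes. Each consists of $\cO(\log(1/\eps))$ nonincreasing steps, which proves both claims.

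In case (ii) there are $\cO(\eps^{-3/2}\log^2(1/\eps))$ passes, each with at most $b^H\le b^2\delta^{-\ln b/\ln D}$ steps. Since $\ln b/\ln D\to1/2$ as $D\to\infty$, we may choose $D$ with $\ln b/\ln D\le1/2+\eta$. The total is then $\cO(\eps^{-7/4-\eta/2}\log^2(1/\eps))=\cO(\eps^{-7/4-\eta})$. \qed

\end{document}
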